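# Sharp sensitivity theorems for random covering programs with fuzzy coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study covering programs with $n$ 0-1 variables and $m$ constraints whose nonzero coefficients are only known to lie in $[1,M]$. Each coefficient is nonzero independently with probability $p\le c<1$, and the program is assumed to be feasible with probability tending to 1. Let $R$ be the ratio of the largest possible optimum to the smallest, and let $D=mp/\ln(np)$. We prove that $R\to1$ in probability if $D\to\infty$ and the right-hand sides are $o(\ln D)$. For equal right-hand sides we find a necessary and sufficient condition for $R\to1$, with no further restriction on $m$, $p$ or $M$. For $p\to0$ and fixed $M$ we also find the limit of $R$ at this threshold. The main tool is an asymptotically exact formula for the optimum. It holds, in particular, for arbitrary right-hand sides of size at most $(np)^{o(1)}$ when $mp\ge(np)^{-o(1)}$.

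**Key words:** integer programming, sensitivity, multiple covers, random matrices

## 1 Introduction

Papadimitriou and Yannakakis [11] asked what can be said about a linear program whose coefficients are known only approximately. Asratian and Kuzjurin [5] took up this question for the covering program

$$\min\sum_{j=1}^n x_j,\qquad A\mathbf x\ge\mathbf b,\qquad \mathbf x\in\{0,1\}^n. \tag{1}$$

Here $\mathbf b=(b_1,\dots,b_m)^T>\mathbf 0$ is given. Of the matrix $A$ one knows only its zero-nonzero pattern, a $(0,1)$-matrix $G=(g_{ij})$, and that its nonzero elements lie in $[1,M]$. Let $Z(A,\mathbf b)$ be the optimum of (1), and let $R=R(G,M,\mathbf b)$ be the ratio of its largest value to its smallest value over all such $A$.

Suppose that the $g_{ij}$ are independent and equal to 1 with probability $p\le c<1$. The main theorem of [5] says that $R\to1$ in probability if $mp\to\infty$ and

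$$\max_i b_i=o(\ln mp),\qquad \ln\ln n=o(\ln mp),\qquad \ln m=o(np). \tag{2}$$

It leaves open whether these conditions are needed and what happens when they fail.

We show that the relevant parameter is

$$D=\frac{mp}{\ln(np)}.$$

Provided the program is feasible with probability tending to 1, conditions (2) can be replaced by $D\to\infty$ and $\max_i b_i=o(\ln D)$. This is best possible: for equal right-hand sides and fixed $M>1$ the new conditions are also necessary, unless $R$ equals 1 identically. We also determine the asymptotic value of $R$ in several ranges where they fail. To do so we find the leading constant of $Z(G,\mathbf b)$, under a mild restriction on $\mathbf b$ and on the sparsity of $G$.

Most other work on this optimum concerns $\mathbf b=\mathbf 1$. Constant $p$ was treated by Vercellis [14] and by Telelis and Zissimopoulos [13]. For the related domination number of a random graph see [6]. Arpino, Dmitriev and Grometto [3] found $Z(G,\mathbf 1)$ up to constant factors when $m$ is polynomial in $n$ and $n^{-\delta}\le p\le1/2$, $\delta<1$. They identified a transition at $mp\asymp\ln n$ and the order $p^{-1}\ln(mp/\ln n)$ above it. Estimates up to constant factors cannot decide whether $R\to1$. At the transition, Lovig and Zadik [9] found the largest fraction of rows that $k$ columns can cover, when $(1-p)^k=1/2$ and $k$ is a sufficiently small power of $n$. Our formula gives the leading constant throughout this transition, also for multiple covers with unequal right-hand sides.

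Several ideas in the proof are borrowed. We plant a solution and then sample another one from the posterior distribution, following Mossel, Niles-Weed, Sun and Zadik [10], who build on [1]. Treating each possible overlap by an information bound is familiar from group testing [12]. We combine these ideas with fractional moments, Han's inequality [7], rejection sampling and the alteration method [2].

## 2 Worst case analysis

This section collects facts valid for every pattern $G$ for which $G\mathbf x\ge\mathbf b$ has a 0-1 solution. As observed in [5], the extreme matrices are $G$ and $MG$, so that

$$R=Z(G,\mathbf b)/Z(G,\mathbf b/M).$$

Rounding the right-hand sides up changes neither optimum. Throughout the paper we put

$$r=\lceil\max_i b_i\rceil,\qquad s=\lceil\max_i b_i/M\rceil,\qquad Z_t=Z(G,t\mathbf 1).$$

If all $b_i$ are equal, then $R=Z_r/Z_s$.

For integral $\mathbf b$, define the *deficit* of a set $T$ of columns by

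$$\Delta(T)=\sum_i\Big(b_i-\sum_{j\in T}g_{ij}\Big)_+ .$$

By feasibility, a positive deficit can always be decreased by adding one column. Hence

$$Z(G,\mathbf b)\le|T|+\Delta(T). \tag{3}$$

**Lemma 1.** Suppose that every row of $G$ has at least $r$ ones, $1\le s<r$ and $0\le\gamma\le1$. Then

$$Z_r-m(r-s)\le Z_s\le\min\Big\{Z_r-1,\ (1-\gamma)Z_r+\frac{\gamma^2mr^2}{r-s}\Big\}.$$

**Proof.** The left inequality follows from (3). Deleting one column from an optimal solution for $r\mathbf 1$ gives $Z_s\le Z_r-1$.

Now mark $r$ ones of this solution in every row, and delete each of its columns independently with probability $\gamma$. A row that loses $Y$ marked ones contributes at most $(Y-(r-s))_+\le Y(Y-1)/(r-s)$ to the deficit with respect to $s\mathbf 1$. Since $\mathbf EY(Y-1)\le\gamma^2r^2$, it remains to take expectations in (3). ∎

## 3 Average case analysis

From now on $G$ is random as in the introduction, and $m,p,M,\mathbf b$ may depend on $n$. "Whp" means with probability tending to 1 as $n\to\infty$. All theorems and corollaries below assume that

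$$p\le c<1\ \text{ for a constant }c,\qquad G\mathbf x\ge\mathbf b\ \text{ has a 0-1 solution whp.} \tag{4}$$

Feasibility is needed for $R$ to be defined. Note that (4) implies $np\to\infty$.

Limits of random variables, and the relation $\sim$, are understood in probability. We write $\ln^+x=\max(0,\ln x)$. To prove convergence it is enough to prove it along some subsequence of each subsequence. We use this freely to assume that a given parameter is either bounded or tends to infinity.

**Theorem 1.** Assume (4), and let $M=M(n)\ge1$ be arbitrary.

(i) If $D\to\infty$ and $\max_i b_i=o(\ln D)$, then $R\to1$.

(ii) If all $b_i$ are equal, then $R\to1$ if and only if

$$r-s=o(r+\ln^+D).$$

Conditions (2) imply $\ln D\sim\ln mp$. They also imply feasibility, since whp every row then has $(1+o(1))np$ ones. Thus part (i) contains the main theorem of [5]. It also applies, for example, when $m=n$, $p=2\ln n/n$ and $\max_i b_i=o(\ln\ln n)$, where the last two conditions in (2) both fail.

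**Corollary 1.** Assume (4). Let $M>1$ be fixed, let all $b_i$ equal $b$, and let $s<r$ (otherwise $R=1$). Then $R\to1$ if and only if $D\to\infty$ and $b=o(\ln D)$.

Indeed, here $r-s\ge\max\{1,(1-1/M)r-1\}$, so $r-s$ has the same order as $r$.

Theorem 1 rests on a formula for the optimum. Put

$$I_t(k)=-\ln\mathbf P\{\mathrm{Bin}(k,p)\ge t\},\qquad L(k)=\ln(en/k).$$

The function $I_t(k)$ is nonincreasing in $k$, and $kL(k)$ is increasing on $(0,n]$.

**Definition.** Let $\kappa(\mathbf b)$ be the least integer $k\in[1,n]$ such that

$$\sum_{i=1}^m I_{b_i}(k)\le kL(k). \tag{5}$$

We write $\kappa_t=\kappa(t\mathbf 1)$.

By (4), the left side of (5) tends to 0 at $k=n$, so $\kappa(\mathbf b)$ exists for large $n$. Clearly $\kappa(\mathbf b)\ge r$.

**Theorem 2.** Assume (4) and let $\kappa=\kappa(\mathbf b)$. Then $Z(G,\mathbf b)\ge\kappa-1$ whp. If moreover

$$\ln^+\frac r{\kappa p}=o(L(\kappa)), \tag{6}$$

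then $Z(G,\mathbf b)\le(1+\varepsilon)\kappa+1$ whp for every fixed $\varepsilon>0$.

Section 6 shows that $o(L(\kappa))$ in (6) cannot be replaced by any fixed positive multiple of $L(\kappa)$.

**Corollary 2.** Assume (4), $mp\ge(np)^{-o(1)}$ and $r\le(np)^{o(1)}$. Then (6) holds. If also $\kappa(\mathbf b/M)\to\infty$, then $R\sim\kappa(\mathbf b)/\kappa(\mathbf b/M)$.

For equal right-hand sides the ratio can be evaluated. Let

$$H(x)=x\ln\frac xp+(1-x)\ln\frac{1-x}{1-p}.$$

For $D>1$ let $z_t$ be the root $z>t/p$ of the equation $zH(t/z)=\ln D$.

**Theorem 3.** Assume (4), and let all $b_i$ equal $b$.

(a) If $D\to\infty$, then $Z_r\sim z_r$ and $R\sim z_r/z_s$. Suppose in addition that $M$ is fixed. If $b/\ln D\to\infty$, then $R\to M$. If $b/\ln D\to\beta\in(0,\infty)$ and $p\to0$, then

$$R\to x(\beta)/x(\beta/M),$$

where $x(\beta)$ is the root $x>\beta$ of $x-\beta-\beta\ln(x/\beta)=1$.

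(b) If $D\to d\in(0,\infty)$, $p\to0$ and $r,s$ are fixed, then $pZ_r\to y_r$ and $R\to y_r/y_s$. Here $y_t$ is the positive root of

$$y=-d\ln\mathbf P\{\mathrm{Poisson}(y)\ge t\}.$$

(c) If $D$ and $M$ are bounded, $r/D\to\infty$, and all hypotheses of Corollary 2 hold, then $R\sim r/s$.

The proofs use three more lemmas. Put $J(x)=H(\max(x,p))$. This function is convex and nondecreasing on $[0,1]$, and $J(0)=0$. Hence $J(x/a)\le J(x)/a$ for $a\ge1$.

**Lemma 2.** Let $1\le t\le k$ be integers and let $Y$ have distribution $\mathrm{Bin}(k,p)$. Then

(a) $\mathbf P\{Y\le t\}\le e^{-kH(t/k)}$ if $t\le kp$;

(b) $\mathbf P\{Y=t\}\ge(8t)^{-1/2}e^{-kH(t/k)}$;

(c) $kJ(t/k)\le I_t(k)\le kJ(t/k)+\ln(4t)$;

(d) $I_t(k)\ge t\ln\frac t{kp}-t+kp$ if $t\ge kp$;

(e) $\ln\frac1{kp}\le I_t(k)\le t\ln\big(1+\frac{2t}{kp}\big)$.

**Proof.** Parts (a), (d) and the left half of (c) are Chernoff bounds, and (b) is the usual Stirling estimate (see [2] and [4, Section 4.7]). The right half of (c) follows from (b) if $t\ge kp$. Otherwise it follows from $\mathbf P\{Y\ge\lfloor kp\rfloor\}\ge1/2$ [8].

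The left half of (e) is Markov's inequality. For the right half, split the trials into $t$ groups of size at least $k/(2t)$. Each group contains a success with probability at least $1-e^{-kp/(2t)}\ge(1+2t/(kp))^{-1}$. ∎

**Lemma 3.** Fix $0<\varepsilon<1/10$. Let $1\le t\le\kappa$ be integers, let $k=\lceil(1+6\varepsilon)\kappa\rceil$, and let

$$\max\Big\{p,\frac t{(1+3\varepsilon)\kappa}\Big\}\le\pi\le1.$$

If $\max(t,\kappa p)$ is sufficiently large in terms of $\varepsilon$, then

$$\mathbf E\big(t-\mathrm{Bin}(k,\pi)\big)_+\le e^{-\varepsilon^2\max(t,\kappa p)/8}\,\mathbf P\{\mathrm{Bin}(\kappa,p)<t\}.$$

**Proof.** We may assume $\pi<1$. Let $Y_j$ have distribution $\mathrm{Bin}(j,\pi)$. For $j\ge(1+4\varepsilon)\kappa$ and $1\le i<t$ we have

$$\frac{\mathbf P\{Y_j=i-1\}}{\mathbf P\{Y_j=i\}}=\frac{i(1-\pi)}{(j-i+1)\pi}\le\frac t{j\pi}\le1-\frac\varepsilon2.$$

Summing a geometric series gives $\mathbf P\{Y_j=t-1\}\ge\frac\varepsilon2\mathbf P\{Y_j<t\}$. Therefore

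$$\mathbf P\{Y_{j+1}<t\}=\mathbf P\{Y_j<t\}-\pi\mathbf P\{Y_j=t-1\}\le e^{-\varepsilon\pi/2}\,\mathbf P\{Y_j<t\}.$$

There are at least $\varepsilon\kappa$ such values $j<k$. So the expectation is at most $te^{-\varepsilon^2\kappa\pi/2}\,\mathbf P\{\mathrm{Bin}(\kappa,p)<t\}$. The claim follows because $\kappa\pi\ge\max(t,\kappa p)/2$. ∎

**Lemma 4.** Let $P,Q$ be distributions on a finite set with $\rho=dQ/dP\le e^a$, and put $\mathrm{KL}(Q\|P)=\mathbf E_Q\ln\rho$. Then for $\theta>0$

$$\mathbf E_Q\rho^\theta\le\exp\{\theta(1+\theta)e^{\theta a}\,\mathrm{KL}(Q\|P)\}.$$

**Proof.** The functions $f(x)=x^{1+\theta}-1-(1+\theta)(x-1)$ and $g(x)=x\ln x-x+1$ vanish at 1 together with their first derivatives. On $(0,e^a]$ we have $f''\le\theta(1+\theta)e^{\theta a}g''$, and hence $f\le\theta(1+\theta)e^{\theta a}g$. Substitute $x=\rho$ and take the expectation under $P$. ∎

The central step is the following statement, which we prove in Section 4.

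**Proposition 1.** Let $X$ be an $l\times kN$ matrix of independent Bernoulli($p$) elements, and let $t_1,\dots,t_l\le k$ be positive integers with $I_{t_i}(k)\le a$. Put

$$\bar I=\frac1k\sum_iI_{t_i}(k),\qquad w=\sum_i\Big(p+\frac{t_i}k\Big).$$

Suppose that $0<\theta\le1$ and

$$N^{-\theta}\exp\{\theta(1+\theta)e^{\theta a}\bar I\}\le\delta\le1/100.$$

Then with probability $1-O(\delta^{1/8})$ some $k$ columns of $X$ have deficit at most $\delta^{1/8}k(1+w)$ with respect to $(t_1,\dots,t_l)$. The implied constant is absolute.

**Proof of Theorem 2.** We may assume that $\mathbf b$ is integral.

1. *Lower bound.* If $Z(G,\mathbf b)\le k\le n$, then some solution has exactly $k$ columns. Thus

$$\mathbf P\{Z(G,\mathbf b)\le k\}\le\binom nk\exp\Big\{-\sum_iI_{b_i}(k)\Big\}.$$

For $k=\kappa-1\ge1$ inequality (5) fails, so the right side is at most $\binom nk(en/k)^{-k}=O(k^{-1/2})$. This settles the case $\kappa\to\infty$. If $\kappa\ge3$ is bounded, take $k=\kappa-2$. By monotonicity of $I_t$, the right side is at most $\binom n{\kappa-2}/\binom n{\kappa-1}\to0$. The case $\kappa\le2$ is trivial.

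2. *Upper bound.* Fix $0<\varepsilon<1/10$ and put $k=\lceil(1+6\varepsilon)\kappa\rceil$. We show that whp $Z(G,\mathbf b)\le k+\varepsilon\kappa$, which suffices as $\varepsilon$ is arbitrary. By feasibility we may assume $k\le n$. By (3), it is enough to find whp a set $T$ of $k$ columns with $\Delta(T)\le\varepsilon\kappa$. Write

$$\lambda=\kappa p,\quad L=L(\kappa),\quad \mu=\max\{1,\ln(1/\lambda)\},\quad \omega=L/\mu,\quad q_i=\mathbf P\{\mathrm{Bin}(\kappa,p)<b_i\}.$$

We have $I_{b_i}(\kappa)\ge q_i$ and, by Lemma 2(e), $I_{b_i}(\kappa)\ge\ln(1/\lambda)$. Hence $I_{b_i}(\kappa)\ge\mu q_i$, and (5) gives

$$\sum_iq_i\le\kappa\omega. \tag{7}$$

Suppose first that $L$ is bounded. Then $\lambda=npe^{1-L}\to\infty$, and (6) gives $r\le(1+o(1))\lambda$. Let $T$ consist of the first $k$ columns. By Lemma 3 with $\pi=p$ and by (7), $\mathbf E\Delta(T)\le e^{-\varepsilon^2\lambda/8}\kappa\omega=o(\kappa)$, as required.

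Now let $L\to\infty$. Put $\Lambda=\max\{1,\ln(r/\lambda)\}$. Then $\mu\le\Lambda=o(L)$, so $\omega\to\infty$. Let $B=\omega^{1/3}$. Call row $i$ *large* if $\max(b_i,\lambda)>B$, and *small* otherwise. We first keep only columns that are rich in ones in the large rows. Among them we then choose $T$ by looking only at the small rows.

For a large row put $p_i=\max\{p,\,b_i/((1+\varepsilon)\kappa)\}<1$, and let

$$L_1=\sum_{i\text{ large}}H(p_i),\qquad L_2=\frac1k\sum_{i\text{ small}}I_{b_i}(k).$$

By Lemma 2(c),

$$H(p_i)\le\frac{J(b_i/\kappa)}{1+\varepsilon}\le\frac{I_{b_i}(\kappa)}{(1+\varepsilon)\kappa}.$$

The last expression also bounds $I_{b_i}(k)/k$. Define $\eta>0$ by $1-4\eta=1/(1+\varepsilon)$. Then (5) yields

$$L_1+L_2\le(1-4\eta)L. \tag{8}$$

*Keeping columns.* Let $P$ be the law of the part $v$ of a column that lies in the large rows. Let $Q$ be the law under which the $v_i$ are independent Bernoulli($p_i$). Then $\rho=dQ/dP=\prod_i\rho_i(v_i)$, where each $\rho_i\le e^\Lambda$.

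Put $\Gamma=L_1+\eta L$ and $\theta_1=(\Lambda L)^{-1/2}$, so that $\theta_1\Lambda\to0$ and $\theta_1L\to\infty$. Apply Lemma 4 to each factor $\rho_i$ and use Markov's inequality. For every set $U$ of large rows we obtain

$$Q\Big\{\prod_{i\in U}\rho_i>e^{\Gamma-\Lambda}\Big\}\le\sigma:=\exp\{\theta_1(1+\theta_1)e^{\theta_1\Lambda}L_1-\theta_1(\Gamma-\Lambda)\}. \tag{9}$$

Here $\sigma=\exp\{-(\eta-o(1))\theta_1L\}\to0$.

Keep each column independently with probability $f(v)=\min\{1,e^{-\Gamma}\rho(v)\}$. Use (9) first for all large rows and then for all except row $i$. This gives

$$(1-\sigma)e^{-\Gamma}\le\mathbf E_Pf\le e^{-\Gamma},\qquad \mathbf E_P(v_if)\ge(1-\sigma)p_ie^{-\Gamma}.$$

Let $\pi_i$ be the probability that $v_i=1$ given that the column is kept. Then $\pi_i\ge(1-\sigma)p_i$. Also $\pi_i\ge p$, because $f$ is nondecreasing in $v_i$. Hence for large $n$ Lemma 3 applies to every large row, with $t=b_i$ and $\pi=\pi_i$.

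The number of kept columns is binomial. Since $n=\kappa e^{L-1}$, by (8) its mean is at least $(1-\sigma)\kappa e^{L_2+3\eta L-1}$. So whp at least $kN$ columns are kept, where $N=\lceil e^{L_2+2\eta L}\rceil$.

Condition on a set of kept columns of size at least $kN$. These columns are still independent. Their elements in the small rows are independent Bernoulli($p$), and are independent of the large rows. Let $T$ be the lexicographically first set of $k$ kept columns with the least deficit in the small rows.

*The large rows.* The set $T$ is independent of the large rows. By Lemma 3 and (7), its expected deficit in those rows is at most

$$e^{-\varepsilon^2B/8}\kappa\omega=o(\kappa).$$

*The small rows.* Suppose there are $l\ge1$ small rows, so that $\lambda\le B$. We apply Proposition 1 to these rows and the first $kN$ kept columns, with $\bar I=L_2$.

Each small row has $q_i\ge(1-p)^\kappa\ge e^{-B/(1-c)}$. By (7) we get $l\le\kappa\omega e^{B/(1-c)}$, and hence $w\le2Bl/\kappa\le e^{O(B)}$. By Lemma 2(e), for large $n$ each small row satisfies

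$$I_{b_i}(k)\le B\ln(1+2B/\lambda)\le\mu B(1+\ln3B)\le\mu\sqrt\omega=:a.$$

Take $\theta=\omega^{2/5}/L$. Then $\theta\to0$ and $\theta a=\omega^{-1/10}\to0$. Therefore

$$N^{-\theta}\exp\{\theta(1+\theta)e^{\theta a}L_2\}\le e^{-(2\eta-o(1))\theta L}\le e^{-\eta\omega^{2/5}}=:\delta.$$

By Proposition 1, whp the deficit of $T$ in the small rows is at most

$$k\exp\{-\eta\omega^{2/5}/8+O(\omega^{1/3})\}=o(\kappa).$$

Thus $\Delta(T)\le\varepsilon\kappa$ whp. ∎

**Proof of Corollary 2.** Let $\lambda=\kappa p$. To check (6) we may assume $\lambda<r$, and then $L(\kappa)\ge(1-o(1))\ln np$. By (5) and Lemma 2(e),

$$mp\ln(1/\lambda)\le\lambda\ln(enp/\lambda).$$

If $\lambda\le1/e$, this gives $mp\le\lambda(2+\ln np)$. So in every case $\lambda\ge(np)^{-o(1)}$, and (6) follows. The same argument applies to $\mathbf b/M$, and Theorem 2 gives the result. ∎

It remains to estimate $\kappa$. The calculations are deferred to Section 5.

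**Proposition 2.** Assume (4).

(a) Let $D\to\infty$. For $t\ge1$ we have

$$pz_t\asymp t+\ln D,\qquad z_s+\frac{r-s}p\le z_r\le\frac rs\,z_s.$$

If $t=o(\ln D)$, then $z_t\sim\ln D/\ln\frac1{1-p}$. If $t/\ln D\to\infty$, then $z_t\sim t/p$.

(b) Let $D\to\infty$ and $t=\lceil\min_ib_i\rceil$. Then $(1-o(1))z_t\le\kappa(\mathbf b)\le\lceil z_r\rceil$.

(c) Let all $b_i$ be equal, $D=O(1)$, $r/D\to\infty$, $r=O(s)$ and $\kappa_s\to\infty$. Then $\kappa_r/\kappa_s\ge(1-o(1))r/s$. If also $r\sim s$ or $L(\kappa_s)\to\infty$, then $\kappa_r/\kappa_s\sim r/s$.

**Proof of Theorem 3.** Let $t\in\{r,s\}$.

(a) By Proposition 2, $\kappa_t\sim z_t\to\infty$. Since $pz_t>t$, condition (6) holds, and so $Z_t\sim z_t$. The limit $M$ follows from $z_t\sim t/p$. If $p\to0$ and $t/\ln D\to\beta$, then for $z=x\ln D/p$ with fixed $x>\beta$ we have

$$zH(t/z)/\ln D\to x-\beta-\beta\ln(x/\beta).$$

Hence $pz_t/\ln D\to x(\beta)$, which gives the other limit.

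(b) For fixed $y>0$ and $k=\lceil y/p\rceil$ we have

$$I_t(k)\to-\ln\mathbf P\{\mathrm{Poisson}(y)\ge t\},\qquad kL(k)/m\to y/d.$$

By monotonicity, $p\kappa_t\to y_t$. Hence $\kappa_t\to\infty$, $L(\kappa_t)\to\infty$ and (6) holds. Now apply Theorem 2.

(c) Let $k=\lceil Cs/p\rceil$, where $C$ is a large constant. Then $kp=(np)^{o(1)}$, so $L(k)\sim\ln np$. Also $I_s(k)\le\ln2$, and therefore $mI_s(k)\le D\ln(np)/p\le kL(k)$. Thus $\kappa_s\le k$ and $L(\kappa_s)\to\infty$. The claim follows from Corollary 2 and Proposition 2(c). ∎

**Proof of Theorem 1.** (i) By Proposition 2, both $\kappa_1$ and $\kappa(\mathbf b)$ are asymptotic to $\ln D/\ln\frac1{1-p}$. This tends to infinity, and (6) holds for $\mathbf b$ because $r=o(\ln D)$. Since $1\le R\le Z(G,\mathbf b)/Z_1$, Theorem 2 gives $R\to1$.

(ii) Passing to a subsequence, assume that $s<r$ and

$$\frac{r-s}{r+\ln^+D}\to\alpha\in[0,1].$$

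It suffices to show, along a further subsequence, that $R\to1$ if $\alpha=0$, and that whp $R$ exceeds a constant greater than 1 if $\alpha>0$.

Let $D\to\infty$, so that $R\sim z_r/z_s$. We use Proposition 2(a). If $\alpha>0$, then $z_r/z_s\ge1+(r-s)/(pz_s)$ is bounded away from 1. If $\alpha=0$, we may assume that either $r=o(\ln D)$ or $r\sim s$. In both cases $z_r\sim z_s$.

Now let $D=O(1)$. If $\alpha=0$, then $r\sim s$, and so $r\to\infty$. If $\alpha>0$, then $r-s\ge\alpha r/2$ for large $n$. In that case replace $s$ by $\max(s,\lfloor r/2\rfloor)$, which preserves this inequality and does not increase $Z_r/Z_s$. So we may assume $r/3\le s<r$. There are two cases.

*Case 1: $mr=O(\kappa_r)$.* By the lower bound in Theorem 2, whp $mr\le CZ_r$ for a constant $C\ge1$. If $\alpha=0$, Lemma 1 gives $Z_s/Z_r\ge1-C(r-s)/r\to1$. If $\alpha>0$, Lemma 1 with $\gamma=\alpha/(4C)$ gives $Z_s\le(1-\gamma/2)Z_r$.

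*Case 2: $mr/\kappa_r\to\infty$.* Then $mt/\kappa_t\to\infty$ for both $t=r$ and $t=s$. If $x=t/(p\kappa_t)>1$, then (5) and Lemma 2(d) give

$$\ln x-1+\frac1x\le\frac{\kappa_tL(\kappa_t)}{mt}=o(L(\kappa_t)).$$

So $\ln x=o(L(\kappa_t))$ if $L(\kappa_t)\to\infty$, and $x\to1$ if $L(\kappa_t)$ is bounded. Thus (6) holds for both $r\mathbf 1$ and $s\mathbf 1$.

If $\kappa_s$ is bounded, then so is $r$, and $\alpha>0$. By Theorem 2, whp $Z_s$ is bounded by a constant, and Lemma 1 gives $R\ge1+1/Z_s$.

If $\kappa_s\to\infty$ and $r/D\to\infty$, then $R\sim\kappa_r/\kappa_s$, and Proposition 2(c) gives both claims.

Finally, let $\kappa_s\to\infty$ with $r/D$ bounded. We may assume that $r,s$ are fixed and $D\to d>0$; in particular $\alpha>0$. Also $p\to0$, since otherwise along a subsequence $m=O(\ln n)$ and a constant $k$ satisfies (5) for $s\mathbf 1$. Theorem 3(b) now gives $R\to y_r/y_s>1$. ∎

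## 4 Proof of Proposition 1

Split the columns of $X$ into $k$ blocks of size $N$. A *transversal* $\tau$ selects one column from each block, and $X_\tau$ denotes the resulting $l\times k$ matrix. Let $P$ be the law of an $l\times k$ matrix of independent Bernoulli($p$) elements. Let $Q$ be $P$ conditioned on row $i$ having at least $t_i$ ones for every $i$, and put $\rho=dQ/dP$. Under $Q$ the rows are independent, and the elements of each row are exchangeable.

For $U\subseteq\{1,\dots,k\}$ let $\rho_U$ be the density of the marginal of $Q$ on the columns $U$ with respect to the marginal of $P$. We first show that

$$N^{-\theta|U|}\,\mathbf E_Q\rho_U^\theta\le\delta^{|U|}. \tag{10}$$

Let $Q_{i,U}$ and $P_{i,U}$ be the marginals on the elements of row $i$ in the columns $U$. The density of $Q_{i,U}$ is at most $e^{I_{t_i}(k)}\le e^a$. Moreover,

$$\mathrm{KL}(Q_{i,U}\|P_{i,U})=c_i|U|-h_i(|U|),$$

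where $c_i$ does not depend on $U$ and $h_i(j)$ is the entropy of $j$ elements of row $i$ under $Q$. By exchangeability, and since conditioning reduces entropy, the increments of $h_i$ are nonincreasing. Hence $h_i(j)\ge(j/k)h_i(k)$, which is Han's inequality [7]. For the whole row the divergence equals $I_{t_i}(k)$, so

$$\mathrm{KL}(Q_{i,U}\|P_{i,U})\le\frac{|U|}kI_{t_i}(k).$$

Applying Lemma 4 to each row and multiplying, we obtain (10).

Next we use the coupling of [10]. Choose a uniform transversal $T$ and a matrix $V$ with law $Q$, with $X,T,V$ independent. Let $X^*$ be obtained from $X$ by replacing $X_T$ with $V$. Then

$$\mathbf P\{X^*=x,\ T=\tau\}=\mathbf P\{X=x\}\,N^{-k}\rho(x_\tau).$$

Thus $W(x)=N^{-k}\sum_\tau\rho(x_\tau)$ is the density of the law of $X^*$ with respect to that of $X$. Writing $W=W(X^*)$, we get

$$\mathbf P\{W\le\delta^{1/4}\}\le\delta^{1/4}. \tag{11}$$

Given $X,T,V$, choose a transversal $T'$ equal to $\tau$ with probability $N^{-k}\rho(X^*_\tau)/W$. Then $(X^*,T')$ has the same law as $(X^*,T)$. In particular $V'=X^*_{T'}$ has law $Q$. Let $S$ be the set of blocks in which $T'$ and $T$ agree. Outside $S$, the columns of $V'$ are those of $X_{T'}$.

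Let $W_U$ be the contribution to $W$ of the transversals that agree with $T$ exactly on $U$. Then $\mathbf P\{S=U\mid X,T,V\}=W_U/W$. There are at most $N^{k-|U|}$ such transversals. Given $T$ and $V$, their columns outside $U$ consist of independent Bernoulli($p$) elements. Therefore

$$\mathbf E(W_U\mid T,V)\le N^{-|U|}\rho_U(V).$$

By Jensen's inequality and (10), $\mathbf EW_U^\theta\le\delta^{|U|}$. When $W>\delta^{1/4}$ we have $W_U/W\le(W_U/W)^\theta\le\delta^{-1/4}W_U^\theta$. Together with (11) this gives

$$\mathbf P\{|S|>k\sqrt\delta\}\le\delta^{1/4}+\delta^{-1/4}\sum_{j>k\sqrt\delta}\binom kj\delta^j\le\delta^{1/4}+\delta^{-1/4}\sum_{j\ge1}(e\sqrt\delta)^j=O(\delta^{1/4}). \tag{12}$$

Let $w_j$ be the number of ones in column $j$ of $V'$. Since $V'$ satisfies all constraints, the deficit of $T'$ in $X$ is at most $\sum_{j\in S}w_j$.

Under $Q$, the elements of row $i$ that follow its $t_i$-th one are independent Bernoulli($p$). So the expected sum of this row is at most $t_i+kp$. By exchangeability, $w_j$ is a sum of independent indicators with mean at most $w$, and hence $\mathbf Ew_j^2\le(1+w)^2$. The Cauchy–Schwarz inequality now gives

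$$\mathbf E\Big(\mathbf 1\{|S|\le k\sqrt\delta\}\sum_{j\in S}w_j\Big)\le\delta^{1/4}k(1+w).$$

Markov's inequality and (12) complete the proof. ∎

## 5 Proof of Proposition 2

Put $u=\ln\frac1{1-p}$, so that $p\le u\le p/(1-c)$. We will use that $pkL(k)=g(kp)$, where $g(y)=y\ln(enp/y)$ is increasing on $(0,np]$.

(a) Let $\varphi_t(z)=zH(t/z)$ for $z\ge t/p$, and write $x=t/z$. Then $\varphi_t(t/p)=0$ and

$$p-x\le\varphi_t'(z)=\ln\frac{1-x}{1-p}\le u.$$

Hence $z_t$ is well defined, and

$$\max\{t/p,\ (\ln D)/u\}\le z_t\le2(t+\ln D)/p.$$

Regard $t$ as a real variable. Implicit differentiation gives, with $x=t/z_t$,

$$\frac{dz_t}{dt}=1+\frac{\ln(p/x)}{\ln\frac{1-x}{1-p}}\ge1+\frac{(p-x)/p}{(p-x)/(1-p)}=\frac1p.$$

The number $y=z_t/t$ solves $\varphi_1(y)=(\ln D)/t$, so it decreases with $t$. These two facts give the bounds on $z_r$.

If $t=o(\ln D)$, then $t/z_t=o(p)$, so $H(t/z_t)\sim u$ and $z_t\sim(\ln D)/u$. For fixed $\varepsilon>0$ the lower bound on $\varphi_t'$ gives $\varphi_t((1+2\varepsilon)t/p)\ge\varepsilon^2t/(1+\varepsilon)$. Hence $z_t\sim t/p$ if $t/\ln D\to\infty$.

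(b) 1. *Upper bound.* Let $k=\lceil z_r\rceil$; we may assume $k\le n$. By Lemma 2(a), $\mathbf P\{\mathrm{Bin}(k,p)<r\}\le1/D$, so $I_r(k)\le2/D$. Since $kp\to\infty$, for large $n$

$$p\sum_iI_{b_i}(k)\le2\ln np\le g(3)\le g(kp).$$

Thus $k$ satisfies (5).

2. *Lower bound.* Suppose that $\kappa=\kappa(\mathbf b)\le k=\lfloor(1-\varepsilon)z_t\rfloor$ along a subsequence, for a fixed $0<\varepsilon<1$. Since $kp\to\infty$,

$$mI_t(k)\le\kappa L(\kappa)\le\max(\kappa,1/p)\ln(enp)\le k\ln(enp).$$

Consequently

$$I_t(k)\le2kp/D. \tag{13}$$

If $t/\ln D\to\infty$, then $kp/t\to1-\varepsilon$. By Lemma 2(d), $I_t(k)/(kp)$ is bounded away from 0, contrary to (13).

If $t=O(\ln D)$, put $h=\max(k,\lceil t/p\rceil)$. Then $hp=O(\ln D)$. Since $H$ decreases on $[0,p]$ and $\varphi_t'\le u$, we have $\varphi_t(h)\le\max\{(1-\varepsilon)\ln D,\,u\}$. By Lemma 2(b),

$$I_t(k)\ge\mathbf P\{\mathrm{Bin}(h,p)=t-1\}\ge\frac{1-p}{hp}\,\mathbf P\{\mathrm{Bin}(h,p)=t\}\ge D^{-1+\varepsilon-o(1)}.$$

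This again contradicts (13).

(c) Let $(t,t')$ be $(r,s)$ or $(s,r)$, and write $\kappa=\kappa_t$, $L=L(\kappa)$. We first claim that

$$m\ln(4t)=o(\kappa L). \tag{14}$$

Otherwise $\kappa L=O(m\ln4t)$ along a subsequence, and (5) gives $I_t(\kappa)=O(\ln4t)=O(t)$. By Lemma 2(d), $\kappa p\ge c_0t$ for a constant $0<c_0\le1$. The number $\ln(enp/(c_0t))$ is at least 1 and at least $\ln(np)-\ln t$. Hence

$$p\kappa L\ge g(c_0t)\ge\frac{c_0t\ln np}{1+\ln t}.$$

As $pm=D\ln np$, it follows that $t=O(D\ln^2(4t))$. Since $D$ is bounded, $t$ is bounded, and then so is $t/D$. This contradiction proves (14).

It now suffices to show that $\kappa_{t'}\le(1+o(1))\kappa t'/t$ whenever $t'\le(1+o(1))t$ or $L\to\infty$. Fix $0<\varepsilon<1/2$ and put $k=\lceil(1+\varepsilon)\kappa t'/t\rceil$. Then $k\asymp\kappa$ and $k\ge t'$. We may assume $k\le n$, so that $L(k)\ge1$. Under either hypothesis, for large $n$,

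$$L=L(k)+\ln(k/\kappa)\le(1+\varepsilon-\varepsilon^2/3)L(k).$$

By Lemma 2(c) and (5),

$$J(t'/k)\le\frac{J(t/\kappa)}{1+\varepsilon}\le\frac L{(1+\varepsilon)m}.$$

Using Lemma 2(c) once more, together with (14), we obtain

$$mI_{t'}(k)\le\frac{kL}{1+\varepsilon}+m\ln(4t')=\Big(\frac1{1+\varepsilon}+o(1)\Big)kL\le kL(k).$$

Thus $\kappa_{t'}\le k$. ∎

## 6 Concluding remarks

Under assumption (4), Theorem 1 decides for all equal right-hand sides whether the pattern alone determines the optimum asymptotically. For unequal right-hand sides the explicit condition of Theorem 1(i) is only sufficient. In the range of Corollary 2, the exact criterion is the deterministic relation $\kappa(\mathbf b)\sim\kappa(\mathbf b/M)$.

Condition (6) in Theorem 2 cannot be relaxed to a bound by a small constant times $L(\kappa)$. Fix an integer $h\ge1$, and let

$$\mathbf b=\mathbf 1,\qquad p=m^{-3/2},\qquad n=\lceil m^{(2h+5)/4}\rceil.$$

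Then (4) holds. For $k\asymp m$ we have $I_1(k)\sim\frac12\ln m$ and $L(k)\sim\frac{2h+1}4\ln m$. Hence

$$\kappa\sim\frac m{h+1/2},\qquad \frac{\ln(1/(\kappa p))}{L(\kappa)}\to\frac2{2h+1},$$

and the last constant is arbitrarily small for large $h$. The expected number of ones in columns with more than $h$ ones is at most $n(mp)^{h+1}=O(m^{3/4})$. Therefore whp $Z_1\ge(1-o(1))m/h$, which exceeds $\kappa$ by a constant factor.

Proposition 1 is an existence statement. We do not know whether a solution of size $(1+o(1))\kappa$ can be found in polynomial time in the range of Theorem 3(b).
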